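# The Price of One Score: Tight Bounds for Fair Value-Weighted Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk screen usually ranks its candidates once and has its cutoff chosen later. If the screen must be fair, every cutoff of that ranking must be fair. We determine the worst-case factor of loss capture that this costs, compared with choosing the best fair policy separately for each blocked-value budget.

For $k$ constraints on the shares of observed groups, the factor is $\Theta(k^2)$ when fairness is measured in value and $\Theta(k^2\log k)$ when it is measured in loss. When fairness is measured by counting accounts, the factor is $\Theta(k^2+\log R/\log\log R)$, where $R$ is the ratio of the largest account value to the smallest.

A relative tolerance $\varepsilon$ on block rates removes the dependence on the groups. A construction that reads no group label achieves $(1+o(1))\ln(R/\varepsilon)/\ln\ln(R/\varepsilon)$. This is optimal, including the leading constant, for one unobserved binary attribute. For parity of contested blocks, one such attribute makes the factor unbounded even with a tolerance. Pointwise protection of contested accounts costs at most $4/3$.

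## 1 Introduction

A screen that blocks an account prevents its loss and forgoes its value. Under a cap $\beta$ on blocked value, the best policy blocks accounts in decreasing order of expected loss per unit of expected value. This *yield order* is the same for every $\beta$, so one score serves all operating points.

Tavory, Sheena, Bar, and Zagdansky [15] learn this score with a weighted classifier. They call a block an *objection* when an accepted alternative criterion would pass the account, and they control how objections fall across groups. Each of their repairs is fitted at one design budget. They also observe that value and loss penalties can be computed from the yield ratio, whereas count penalties need the scale of the outcomes.

We ask whether fairness can be built into the score itself, so that the cutoff remains free. The obstacle is that a ranking never unblocks an account as the budget grows. An account that balances the groups at a small budget may be needed to balance other blocks at a larger one.

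For demographic parity over disjoint observed groups, one score is known to be optimal at every threshold [5, 9]. For an unobserved attribute, the optimal decision sets need not be nested [8]. These results do not say how much the best single score loses. We call that loss, as a ratio at the worst budget, the *price* of one score.

Throughout, $\ell(t)\ge1$ solves $\ell^\ell=t$, so $\ell(t)\sim\ln t/\ln\ln t$. The results are as follows.

| Requirement | Worst-case price |
|---|---|
| $k$ share constraints on observed groups, value unit | $\Theta(k^2)$ |
| The same, loss unit | $\Theta(k^2\log k)$ |
| The same, count unit | $\Theta(k^2+\ell(R))$ |
| $\varepsilon$-parity of block counts, $k$ observed groups | $\Theta(\min\{k^2,\ell(1/\varepsilon)\}+\ell(R))$ |
| $\varepsilon$-parity of block counts, arbitrary groups | $(1+o(1))\,\ell(R/\varepsilon)$ |
| $\varepsilon$-parity of objections, one unobserved attribute | unbounded |
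| Pointwise protection | at most $4/3$ |

**Contributions.**

1. **Tight prices in all three units.** In value and loss units, the price is bounded by a polynomial in the number of constraints, whatever the population, group sizes, and outcomes (Theorem 1). In count units it grows with $R$ even for two disjoint groups. The lower bounds apply to every score, including randomized scores that know the population exactly.
2. **An optimal conversion from policies to a ranking.** We merge policies fitted at different budgets into one ranking without consulting the groups (Theorem 2). Every cut satisfies $\varepsilon$-parity for each group on which the inputs do, including groups named afterward.
3. **A separation between parity and protection.** The common contraction of [15] can be served at all budgets by one explicit ranking at price at most $4/3$ (Proposition 1). Parity of objections admits no such constant (Corollary 1).

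**Paper outline.** Section 2 defines the price and gives two tools. Section 3 treats pointwise protection, and Section 4 treats group constraints. Section 5 discusses earlier work and limitations. Appendices A and B prove the upper and lower bounds of Theorem 1.

## 2 Fair-Ranking Form

**Accounts and units.** There are finitely many account types. Type $i$ has frequency $\nu_i>0$, expected value $a_i>0$, and expected loss $b_i\ge0$. Frequencies need not sum to one. Fairness is measured in a unit $u_i\in\{1,a_i,b_i\}$, called count, value, or loss. In the loss unit we discard types with $b_i=0$, which affect neither capture nor fairness.

The *mass* of type $i$ is $c_i=\nu_iu_i$. A policy that blocks it with probability $\pi_i$ is recorded as $x_i=c_i\pi_i$, so $0\le x\le c$. Its mass, blocked value, and loss capture are
$$|x|=\sum_i x_i,\qquad V(x)=\sum_i \frac{a_i}{u_i}x_i,\qquad C(x)=\sum_i\frac{b_i}{u_i}x_i .$$
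We choose the currency so that $1\le a_i/u_i\le R$. Thus $R=1$ in the value unit, and $R$ bounds the spread of account values in the count unit.

**Objections and groups.** A frozen flag $q_i\in\{0,1\}$ marks the *contested* types, whose blocks are objections. Let $m_{G,i}\in[0,1]$ be the part of type $i$'s mass that belongs to group $G$. The group is *observed* if every $m_{G,i}$ is 0 or 1. Groups may overlap. Put
$$O_G(x)=\sum_i q_im_{G,i}x_i,\qquad O(x)=\sum_iq_ix_i,$$
$$D_G(x)=\frac{O_G(x)}{\sum_i m_{G,i}c_i},\qquad D(x)=\frac{O(x)}{|c|}.$$

A *share constraint* has the form
$$O_G(x)\le\alpha\,O(x)+\gamma,\qquad 0\le\alpha\le1,\quad\gamma\ge0 .$$
Group caps have $\alpha=0$, and a lower quota is a share constraint on the complement. The two-group gap bound of [15] is a pair of share constraints. So is *$\varepsilon$-parity* for a group $G$,
$$|D_G(x)-D(x)|\le\varepsilon D(x).$$
When $q\equiv1$ we call this *outcome parity*. Exact outcome parity is demographic parity in the count unit and equal opportunity in the loss unit.

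**Rankings and their price.** Call a policy *fair* if it meets the given constraints. The frontier
$$F(\beta)=\max\{C(x):x\text{ fair},\ V(x)\le\beta\}$$
is continuous, concave, and nondecreasing, with $F(0)=0$. We assume it is not identically zero.

A *fair ranking* is a coordinatewise nondecreasing family of fair policies $X(\beta)$ with $V(X(\beta))\le\beta$. To serve it with one score, give each account a uniform lottery number. Its score is the budget at which its block probability first reaches that number. Conversely, thresholding any score gives a nondecreasing family. The *price* is
$$\inf_X\ \sup_{\beta>0}\ \frac{F(\beta)}{C(X(\beta))},$$
where $X$ ranges over fair rankings.

Our upper bounds stack layers built at widely separated budgets.

**Lemma 1 (Layers).** *Let $Q\ge2$, and let budgets $\beta_j>0$, indexed by integers $j\le0$, satisfy $\beta_{j-1}\le\beta_j/Q$.*

*(i) Suppose $y^j\ge0$, $V(y^j)\le K\beta_j$, and $P\ge2KQ$. If each $X_j=P^{-1}\sum_{j'\le j}y^{j'}$ is a fair policy, some fair ranking has $X(\beta)\ge X_j$ whenever $\beta\ge\beta_j/Q$.*

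*(ii) Let $z^j\ge0$ be summable vectors and let $W\ge1$ be an integer. Define the* fresh part *of $z^j$ coordinatewise as $\mathring z^j=(z^j-\sup_{j'\le j-W}z^{j'})_+$. Then*
$$\sum_j\mathring z^j\le W\sup_jz^j,\qquad \sum_{j'\le j}\mathring z^{j'}\ge z^j,\qquad 0\le z^j-\mathring z^j\le\sum_{j'\le j-W}z^{j'}.$$

*Proof.* For (i), take $X(\beta)=X_j$ for the largest $j$ with $\beta_j/Q\le\beta$. Its blocked value is at most $2K\beta_j/P\le\beta$.

For (ii), put $\bar z^j=\sup_{j'\le j}z^{j'}$. Then $\bar z^j-\bar z^{j-1}\le\mathring z^j\le\bar z^j-\bar z^{j-W}$, and both bounds telescope. The last claim follows from the definition. ∎

Most of our lower bounds make many profitable types compete for one scarce type.

**Lemma 2 (Ladders).** *Let $\lambda\ge2$ and $Q\ge2\lambda$. Suppose only $J$ types, called rungs, carry loss, and rung $j$ has total loss $\lambda^j$. Write $p_j$ for its block probability. Suppose budgets $\beta_1<\dots<\beta_J$ satisfy:*

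- *(a) some fair policy within budget $\beta_j$ has $p_j=1$;*
- *(b) every fair policy within $\beta_j$ has $p_i\le3Q^{j-i}$ for all $i>j$;*
- *(c) every fair policy within $\beta_J$ has $\sum_jp_j\le S$.*

*Then the reciprocal of the price is at most*
$$\frac{S}{J(1-1/\lambda)}+\frac{6\lambda}{Q}.$$

*Proof.* Suppose a fair ranking captures at least $\rho F(\beta)$ at every budget. Let $p_i$ be its block probabilities at $\beta_J$. By (a), (b), and monotonicity,
$$\rho\le\sum_{i\le j}p_i\lambda^{i-j}+3\sum_{i>j}(\lambda/Q)^{i-j}\qquad(1\le j\le J).$$
Average over $j$ and apply (c). ∎

## 3 Account-Level Protection

In this section the flags move with the budget, and we write policies as block probabilities. The baseline $\pi_0^\beta$ spends $\beta$ along the yield order. Each of one or more accepted criteria spends $\beta$ along its own fixed order. The flag $q^\beta$ marks the types that some criterion passes with positive probability.

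Fix $s\in[0,1]$. A policy is *protected* if $q^\beta\pi\le s\,q^\beta\pi_0^\beta$. Equality is the common contraction of [15]. It multiplies the objection level of every subgroup by $s$, in every unit.

**Proposition 1 (Protection with one score).** *The policies*
$$\pi^\beta=s\,\pi_0^\beta+(1-s)(1-q^\beta)$$
*are nondecreasing in $\beta$, meet the budget, and contract objections by exactly $s$. Each captures at least $1-s(1-s)\ge3/4$ times as much as the best protected policy at its budget.*

*Proof.* Both $\pi_0^\beta$ and $1-q^\beta$ are nondecreasing and block value at most $\beta$. This gives the first two properties, and multiplying by $q^\beta$ gives the third. If $\beta$ exceeds the total value, everything is blocked. Otherwise fix $\beta$ and drop the superscripts.

Let $\mu$ be the baseline's threshold, so $b\ge\mu a$ where $\pi_0>0$ and $b\le\mu a$ where $\pi_0<1$. Put $v=V(q\pi_0)$. The protected policy $\pi'=sq\pi_0+(1-q)\pi_0$ spends $\beta-(1-s)v$ and captures $L\ge s\mu v$.

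Let the best protected policy capture $L+g$. It exceeds $\pi'$ only where $b\le\mu a$ and falls below $\pi'$ only where $b\ge\mu a$. Hence $g\le\mu(1-s)v$, which gives $g/(L+g)\le1-s$. Also $g\le H:=C((1-q)(1-\pi_0))$. Our policy captures
$$L+(1-s)H\ \ge\ (L+g)-sg\ \ge\ (1-s(1-s))(L+g).\qquad∎$$

## 4 Group-Level Disparity

**Observed groups.** We return to frozen flags. Our main theorem gives the price in each unit, with absolute implied constants.

**Theorem 1 (Price of one score).** *Over all populations with $k\ge2$ share constraints on observed groups, the worst-case price is*
$$\Theta(k^2)\ \text{ in the value unit},\qquad\Theta(k^2\log k)\ \text{ in the loss unit},$$
$$\Theta(k^2+\ell(R))\ \text{ in the count unit}.$$
*Exact outcome parity attains each lower bound.*

*Proof sketch.* We split each optimal policy into extreme balanced pieces. Although the shares $\alpha$ are arbitrary real numbers, the entries of the normalized pieces lie in only $O(k)$ clusters, each spanning a factor $k^{O(k)}$. Small pieces can be left to earlier budgets. The large pieces draw heavily on any given accounts during only $O(k^2\log k)$ doublings of scale. In value and count units, thinning frees enough budget to move between scales by a factor $k^2$ at a time, which saves the logarithm.

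For the lower bounds, a Hadamard matrix creates many exchange rates against one scarce type. Then $\Omega(k)$ small groups each replay the whole sequence of rates. Appendices A and B give the full arguments, and Theorem 2(b) supplies the term $\ell(R)$. ∎

**Tolerance.** Under outcome parity, uniform blocking is exactly fair. It can therefore absorb small imbalances in all groups at once.

**Theorem 2 (Price under a tolerance).** *Impose $\varepsilon$-outcome parity with $0<\varepsilon\le1/2$.*

*(a) For any unit, any family of groups, observed or not, and any $Q\ge2$, the price is at most*
$$\max\{4Q,\ 2+\lceil\log_Q(4R/\varepsilon)\rceil\}.$$
*In particular it is at most $(1+o(1))\ell(R/\varepsilon)$ as $R/\varepsilon\to\infty$.*

*(b) In the count unit, one unobserved binary attribute can force price $(1-o(1))\ell(R/\varepsilon)$. One observed binary attribute can force price $(1-o(1))\ell(R)$ as $R\to\infty$, and this also holds for $\varepsilon=0$.*

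*(c) In the count unit with $k\ge1$ observed groups, the worst-case price is $\Theta(\min\{k^2,\ell(1/\varepsilon)\}+\ell(R))$.*

*Proof.* (a) Let $\beta_j=Q^jV(c)$ for $j\le0$, and let $x^j$ be an optimal fair policy at $\beta_j$. With $W=\lceil\log_Q(4R/\varepsilon)\rceil$, define
$$y^j=\mathring x^j+Q^jc .\tag{1}$$
Then $V(y^j)\le2\beta_j$ and $\sum_jy^j\le(W+2)c$.

We check that $y^j$ satisfies parity. We have $D(x^j)\le\beta_j/|c|\le RQ^j$ and $D_G(x^j)\le(1+\varepsilon)D(x^j)$. By Lemma 1(ii), the removed part $x^j-\mathring x^j$ has overall level at most $\eta=2RQ^{j-W}$ and group levels at most $(1+\varepsilon)\eta$. Therefore
$$|D_G(y^j)-D(y^j)|\le\varepsilon D(x^j)+(1+\varepsilon)\eta,\qquad D(y^j)\ge D(x^j)-\eta+Q^j .$$
Parity follows because $(1+2\varepsilon)\eta\le4RQ^{j-W}\le\varepsilon Q^j$.

Parity survives sums and scaling, so Lemma 1(i) applies with $P=\max\{4Q,W+2\}$. Given $\beta$, take the least $j$ with $\beta_j\ge\beta$, or $j=0$ if there is none. Then $X(\beta)\ge x^j/P$ and $C(x^j)\ge F(\beta)$. The asymptotic bound uses $Q=\max\{2,\ell(R/\varepsilon)/4\}$.

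(b) Write $m_{G,i}=(1+\delta_i)/2$ with $\delta_i\in[-1,1]$, and arrange that $\sum_i\delta_ic_i=0$. Parity for $G$, and equally for its complement, then reads
$$\Big|\sum_i\delta_ix_i\Big|\le\varepsilon|x| .$$
For large $J$ put $\lambda=\ln J$, $Q=J\ln^2J$, and $\beta_j=2Q^j$. Give rung $j$ total loss $\lambda^j$ and the other types no loss.

For an unobserved attribute, take the largest $J$ with $Q^{J+1}\le R/\varepsilon$. Then $J\sim\ell(R/\varepsilon)$. Use these types:

- Rung $j$ has value $a_j=\min\{R,Q^j\}$, mass $c_j=Q^j/a_j$, and $\delta_j=\varepsilon+1/(2c_j)$.
- A *bottleneck* has value 1, mass $1/(2+2\varepsilon)$, and $\delta=-1$.
- A *filler* has value $R$, $\delta=-Q^{-J-1}$, and the mass that makes $\sum_i\delta_ic_i=0$.

Let $p_0$ be the bottleneck's block probability and $x_f$ the blocked filler mass. One side of parity is
$$\sum_{j\ge1}p_j\le p_0+2(\varepsilon+Q^{-J-1})x_f .\tag{2}$$
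Blocking rung $j$ and the bottleneck gives $\sum_i\delta_ix_i=\varepsilon|x|$ within budget $\beta_j$. This is condition (a) of Lemma 2. Condition (b) holds because rung $i$ has total value $Q^i$. Within budget $\beta_J$ we have $x_f\le2Q^J/R$, so (2) gives condition (c) with $S=1+8/Q$. The price is at least $(1-o(1))J$.

For an observed attribute, take the largest $J$ with $Q^{J+1}\le R$. Rung $j$ lies in $G$ and has mass 1 and value $Q^j$. The complement has mass $J$. It consists of a bottleneck of mass $(1-\varepsilon)/(1+\varepsilon)$ and value 1, and a filler of value $R$. Parity gives $\sum_{j\ge1}p_j\le p_0+3x_f$, and the same argument applies with $S=1+6/Q$.

(c) The upper bound combines (a), Theorem 1, and $\ell(R/\varepsilon)\le\ell(R)+\ell(1/\varepsilon)$. The lower bound combines (b) with Proposition 2 in Appendix B. ∎

Formula (1) never refers to a group, and it accepts any policies $x^j$ that meet the budgets $\beta_j$. Every cut of the resulting ranking satisfies $\varepsilon$-parity for each group on which all the inputs do. Part (b) shows that knowing the groups cannot improve the leading term in the worst case.

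**Parity of objections.** Uniform blocking need not equalize objection levels, because groups can differ in how much of their mass is contested. The benefit of a tolerance then disappears.

**Corollary 1 (Objection parity).** *Fix $\varepsilon\in[0,1/2]$, use the count or value unit, and let all accounts have the same value. Under $\varepsilon$-parity of objections, the worst-case price is $\Theta(k^2)$ for $k$ observed groups. It is unbounded for one unobserved binary attribute.*

*Proof.* For the second claim, take the unobserved construction above with $R=1$ and any large $J$, and mark the filler uncontested. The filler term disappears from (2), so Lemma 2 applies with $S=1$.

For the first claim, Theorem 1 gives the upper bound. For the lower bound, start from the population of Proposition 2 and add the complement of each group as a further group. Then add an uncontested type of mass $\varepsilon|c|$, with no loss and in no group. The inequalities $D_G\le(1+\varepsilon)D$ for a group and its complement together force exact outcome parity on the original population. Conversely, exact outcome parity there gives $D_G=(1+\varepsilon)D$, which is fair. The price is therefore unchanged. ∎

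## 5 Related Work, Limitations, and Conclusion

**Related work.** The value budget, objections, three units, and common contraction come from Tavory et al. [15]. Their comparison of units concerns the inputs to one penalty formula at one budget. Theorem 1 separates the units for all possible rankings.

The closest earlier results concern fair regression. With disjoint observed groups, thresholding the fair regressor of Chzhen et al. [5] gives the optimal classifiers under demographic parity [9]. For an unobserved binary attribute, Divol and Gaucher [8] show that this holds exactly when the optimal decision sets are nested, and that nesting can fail. They compare cost-sensitive risks, whereas we compare capture at equal budgets and optimize over all scores. We know of no earlier bound on this ratio.

Singh, Kash, and Ohannessian [14] exhibit a different limit of scoring, caused by the composition of a query. Celis, Straszak, and Vishnoi [4] optimize one objective under prefix constraints. Fair classification with overlapping groups has been studied at a fixed operating point [11, 16].

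Incremental maximization also asks for one order that is competitive at every size [2, 7]. We borrow its geometric budgets. Its constant ratios concern monotone objectives with no fairness constraint on the prefixes. Our ladders resemble the lower-bound instances for online packing [3].

The counting step in Lemma 3 adapts a lemma of Goemans that appears in Radzik's work [12]. The exchange step in Appendix A is a proximity argument in the style of [6]. Håstad [10] and Alon and Vũ [1] showed that small-integer systems can force weights of size $k^{\Omega(k)}$. Appendix B gives a direct construction with the intermediate scales we need.

**Scope of the guarantees.** The results concern a known population and hold in expectation over the lottery. We do not address estimation and report no experiments. Section 4 freezes the flags and imposes constraints in one unit at a time. We do not claim that $4/3$ or the constants in Theorem 1 are best possible.

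**Scope of the lower bounds.** The hard populations span very wide ranges of budgets, and they must. Suppose only budgets within a ratio $S$ matter. Stacking the optimal policies on a geometric grid by Lemma 1(i) then gives price $O(\ell(S))$, for any closed convex requirement that allows passing everyone. The bounds describe worst cases and need not describe a typical portfolio.

**Conclusion.** One score is optimal at every budget without fairness constraints, and within $4/3$ of optimal under pointwise protection. Under group constraints, its price depends on the unit and on whether the groups are observed. For observed groups, we have determined that price up to constant factors in each of the three units.

## Ethical Considerations

Our constructions use lotteries, so identical accounts can receive different decisions. Those in Theorem 1 also use group membership, which may be restricted by law. A high price for one score is a reason to refit when the budget changes. It is not evidence that a fairness requirement should be dropped.

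## Appendix A. Upper Bounds for Observed Groups

Uncontested types enter no constraint. We can rank them by yield with half of each budget and give the other half to the contested types. Both frontiers are concave, so this loses at most a factor 2. We may therefore assume $q\equiv1$.

Write $x(G)=\sum_{i\in G}x_i$. The constraints are
$$f_g(x):=x(G_g)-\alpha_g|x|\le\gamma_g,\qquad g=1,\dots,k.$$

### A.1 Pieces and their scales

Extend a vector $x$ to $\xi=(x,\sigma^+,\sigma^-)$ with $2k$ slack coordinates. The functions $|\cdot|$, $V$, $C$, and $f_g$ read only $x$. Define
$$M\xi=\big(|x|,\ (x(G_g)-\sigma_g^++\sigma_g^-)_{g\le k}\big),\qquad d=(1,\alpha_1,\dots,\alpha_k).$$

Call $\xi\ge0$ *balanced* if $M\xi=|\xi|d$. This implies $f_g(\xi)\le\sigma_g^+$. Call a balanced vector *admissible* if also $x\le c$ and $\sigma^+\le\gamma$. Its account part is then a fair policy. Conversely, we lift a fair policy to an admissible vector by taking $\sigma_g^\pm$ to be the positive and negative parts of $f_g(x)$. In a lift, $\sigma_g^+\le|x|$.

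A *pattern* is a maximal set of types with the same group memberships. A *cell* is a pattern or a single slack coordinate. The *capacity* of a pattern is its total mass. The capacity of $\sigma^+_g$ is $\gamma_g$, and that of $\sigma_g^-$ is infinite. Put
$$N=2^k+2k,\qquad\Delta=(k+1)!,\qquad\Gamma=2(k+1)\Delta .$$
There are at most $N$ cells. The matrix $M$ has entries in $\{0,\pm1\}$, so its minors have absolute value at most $\Delta$.

**Lemma 3 (Pieces).** *There is a set $\mathcal S\subset(0,\infty)$, covered by $2k+3$ intervals of the form $[y,\Gamma^2y]$, with the following property. Every lifted policy is a sum of at most $N$ balanced vectors, called its pieces. In each cell, a piece of mass $\tau$ has total zero or $\tau s$ for some $s\in\mathcal S$.*

*Proof.* Divide the cell totals of a nonzero lifted policy by its mass. The result is a nonnegative solution of $\bar M\zeta=d$, where $\bar M$ has one column per cell. Restrict this system to the cells that the policy uses. Its nonnegative solutions form a polytope, because the pattern totals sum to 1 and at most one of $\sigma_g^\pm$ is used for each $g$. By Carathéodory's theorem, our solution is a convex combination of at most $N$ vertices. Splitting each cell of the policy in the corresponding proportions gives the pieces.

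Let $n=k+1$. By Cramer's rule, every nonzero entry of a vertex is an element of
$$\mathcal S_0=\{|z\cdot d|:z\in\mathbb Z^n,\ \|z\|_\infty\le\Delta\}\setminus\{0\}$$
divided by an integer between 1 and $\Delta$. Let $\mathcal S$ be the set of all such quotients.

Suppose $z_1\cdot d,\dots,z_m\cdot d$ are elements of $\mathcal S_0$, each at least $\Gamma$ times the preceding one. The polyhedron
$$\{y\in\mathbb R^n:\ z_1\cdot y\ge1,\ \ (z_{r+1}-\Gamma z_r)\cdot y\ge0\ \text{ for }r<m\}$$
contains a multiple of $d$ and has integer coefficients of size at most $2\Gamma\Delta$. Cramer's rule on a minimal face gives a point $y$ in it with $\|y\|_\infty\le n!(2\Gamma\Delta)^n\le\Gamma^{2n}$. Then
$$\Gamma^{m-1}\le z_m\cdot y\le n\Delta\Gamma^{2n}<\Gamma^{2n+1},$$
so $m\le2n+1$. A greedy choice therefore covers $\mathcal S_0$ by $2n+1$ intervals $[y,\Gamma y]$. Since $\Delta\le\Gamma$, the claim for $\mathcal S$ follows. ∎

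Fix $Q\ge2$ and a positive nondecreasing sequence $(T_j)_{j\le0}$. Call $j$ *fast* if $T_j\ge\sqrt Q\,T_{j-1}$. Call a piece *$j$-long* if its mass lies in $(T_{j-1}/(4N),\,T_j]$.

**Lemma 4 (Load).** *Fix a cell and $K>0$. For each fast $j$, take at most $2N$ pieces that are $j$-long and each have total at most $K$ in the cell. Let $L_j$ be the sum of their totals in the cell. Then*
$$\sum_{j\text{ fast}}\min\{2K,L_j\}\le K\cdot O\!\left(k+\frac{k^2\log k}{\log Q}\right).$$

*Proof.* Let $\theta_jK$ be the largest of these totals, with $\theta_j=0$ if there are none. Then $\min\{2K,L_j\}\le2K\min\{1,N\theta_j\}$.

If $\theta_j\ge\eta>0$, some $j$-long piece has mass in $[\eta K/s,K/s]$ for an $s\in\mathcal S$. That mass lies in one of $2k+3$ fixed intervals $[y,\Gamma^2y/\eta]$. For this interval, $T_j\ge y$ and $T_{j-1}<4N\Gamma^2y/\eta$. At most $2+2\log_Q(4N\Gamma^2/\eta)$ fast indices satisfy both inequalities. Hence
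$$\sum_j\min\{1,N\theta_j\}=\int_0^1\#\{j:\theta_j\ge t/N\}\,dt\le(2k+3)\big(2+2\log_Q(4eN^2\Gamma^2)\big).$$
Finally, $\log(N\Gamma)=O(k\log k)$. ∎

### A.2 Value and count units

We prove the bound $O(k^2+\ell(R))$, which includes the value unit as the case $R=1$. Set $Q=k^2+\ell(R)$.

**Budgets.** Let $\beta_0$ be the least budget at which $F$ is maximal. Let $\beta_{j-1}$ be the largest $\beta\le\beta_j/Q$ with $F(\beta)\le F(\beta_j)/2$. Let $x^j$ be a lifted optimal policy at $\beta_j$. Let $T_j$ be the largest mass of a fair policy within budget $\beta_j$, and let $\bar x^j$ be a lifted policy attaining it.

The largest mass is concave in the budget, so $T_j/\beta_j\le1$ is nonincreasing in $j$. Also $T_0/\beta_0\ge1/R$, because $x^0$ spends exactly $\beta_0$. Each index that is not fast divides $T_j/\beta_j$ by at least $\sqrt Q$. There are thus at most $2\log_QR$ such indices.

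**Removing the short pieces.** Fix $j$. Write $x^j=x_{\rm long}+x_{\rm short}$, separating its $j$-long pieces from the others. Then $|x_{\rm short}|\le T_{j-1}/4$. The $j$-long pieces of $\bar x^{j-1}$ have total mass at least $3T_{j-1}/4$. Scale their sum by a factor at most $1/3$ to obtain $x_{\rm base}$ with $|x_{\rm base}|=|x_{\rm short}|$. Both vectors are admissible, and
$$V(x_{\rm base})\le\beta_{j-1}/3,\qquad M(x_{\rm short}-x_{\rm base})=0 .$$

A *circuit* is a nonzero kernel vector of minimal support. Every kernel vector is a sum of circuits whose nonzero entries have the same signs as its own [13]. A circuit of $M$ has at most $k+2$ nonzero entries, proportional to minors of $M$. Its $\ell_1$ norm is therefore at most $\Gamma$ times the absolute value of any one of them.

Call a cell *scarce at $j$* if its capacity is at most $\beta_{j-1}/(2R\Gamma N)$. Decompose $x_{\rm short}-x_{\rm base}$ into circuits, and let $w$ be the sum of those that touch a scarce cell. On the scarce cells, $w$ equals $x_{\rm short}-x_{\rm base}$, whose $\ell_1$ norm there is at most their total capacity. Since the signs agree,
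$$\|w\|_1\le\Gamma N\cdot\frac{\beta_{j-1}}{2R\Gamma N}=\frac{\beta_{j-1}}{2R}.$$

Both $x_{\rm base}+w$ and $x_{\rm short}-w$ lie coordinatewise between $x_{\rm base}$ and $x_{\rm short}$, so both are admissible. The first has blocked value at most $\beta_{j-1}$. Hence $C(w)\le C(x_{\rm base}+w)\le F(\beta_{j-1})$.

Define $z^j=x^j-w$. This vector is balanced and satisfies
$$0\le z^j\le x^j+x_{\rm base},\qquad V(z^j)\le2\beta_j,\qquad C(z^j)\ge F(\beta_j)/2 .\tag{3}$$
On scarce cells it equals $x_{\rm long}+x_{\rm base}$.

**Load on a cell.** Consider a cell of finite capacity $K$. By (3), the total of $z^j$ in it is at most $\min\{2K,2\beta_j\}$. For $K>0$, split the indices as follows.

- Indices with $\beta_j\le K$ contribute at most $4K$ together.
- At most $2+\log_Q(2R\Gamma N)$ indices have $\beta_j>K$ while the cell is not scarce.
- At most $2\log_QR$ indices are not fast.
- At every remaining index the cell is scarce and $j$ is fast. Lemma 4 applies to the $j$-long pieces of $x^j$ and $\bar x^{j-1}$.

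Thus $\sum_jz^j$ has total at most $\Lambda K$ in the cell, where
$$\Lambda=O\!\left(k+\frac{k^2\log k+\log R}{\log Q}\right)=O(k^2+\ell(R)).$$
The same bound is immediate when $K=0$.

**Load on a type.** The vectors $z^j$ may still reuse one small type within a large pattern. Put $W=1+\lceil\log_QR\rceil$ and take the fresh parts $\mathring z^j$ of the account coordinates. Within each pattern, restore the removed mass by spreading it over the types in proportion to $c$. Call the result $y^j$.

By Lemma 1(ii), the restored mass is at most $4\beta_jQ^{-W}\le2\beta_j/R$. Therefore
$$V(y^j)\le4\beta_j,\qquad\sum_jy^j\le(2W+\Lambda)c,\qquad\sum_{j'\le j}y^{j'}\ge z^j$$
on the account coordinates. Pattern totals are unchanged, so $f_g(y^j)=f_g(z^j)$. The load bound for the cell $\sigma_g^+$ gives $\sum_jf_g(y^j)_+\le\Lambda\gamma_g$. Lemma 1(i) now applies with
$$P=\max\{8Q,\,2W+\Lambda\}=O(k^2+\ell(R)).$$

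**Capture.** Let $\beta_{j-1}\le\beta\le\beta_j$. If $\beta_{j-1}=\beta_j/Q$, then $X(\beta)\ge z^j/P$. Otherwise $F(\beta_{j-1})=F(\beta_j)/2$ and $X(\beta)\ge z^{j-1}/P$. In both cases (3) gives $C(X(\beta))\ge F(\beta)/(4P)$. For $\beta\ge\beta_0$, use $z^0$. ∎

### A.3 Loss unit

Here capture equals mass. Put $T_j=2^j\max F$ for $j\le0$, and let $\beta_j$ be the least budget with $F(\beta_j)=T_j$. Concavity gives $\beta_{j-1}\le\beta_j/2$. Let $z^j$ be the sum of the $j$-long pieces of a lifted optimal policy at $\beta_j$. It is admissible and has mass at least $T_j/2$.

Every index is fast for $Q=4$. Fix a cell $E$ and an index $j$, and write $z(E)$ for the total of $z$ in $E$. Apply Lemma 4 to the indices up to $j$, with $K=\max_{j'\le j}z^{j'}(E)$. This gives
$$\sum_{j'\le j}z^{j'}(E)\le\Lambda\max_{j'\le j}z^{j'}(E),\qquad\Lambda=O(k^2\log k).\tag{4}$$

Let $X_j$ block mass $(2\Lambda)^{-1}\sum_{j'\le j}z^{j'}(E)$ in each pattern $E$, taking its types in increasing order of $a_i/b_i$. These policies are nondecreasing in $j$. By (4), they respect the capacities and the constraints.

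Let $\varphi_E(t)$ be the least blocked value of mass $t$ in pattern $E$. This function is convex and increasing, with $\varphi_E(0)=0$. By (4),
$$V(X_j)\le\frac12\sum_E\max_{j'\le j}\varphi_E(z^{j'}(E))\le\frac12\sum_{j'\le j}\beta_{j'}\le\beta_j .$$
At budget $\beta$, use $X_j$ for the largest $j$ with $\beta_j\le\beta$. Then $F(\beta)\le2T_j$ and $|X_j|\ge T_j/(4\Lambda)$, so the price is at most $8\Lambda$. ∎

## Appendix B. Lower Bounds for Overlapping Groups

### B.1 Exchange rates from a Hadamard matrix

Let $h\ge4$ be a power of two. For $0\le r,l<h$, let $H_{rl}=(-1)^{\langle r,l\rangle}$, using the inner product of binary expansions. Then $H^\top H=hI$.

Put $n=2h+1$, and name a basis of $\mathbb R^n$ as $e_0,\dots,e_h,e'_0,\dots,e'_{h-1}$. Define $2h$ *relations*
$$A_r=e'_r-\sum_{l}H_{rl}e_{l+1},\qquad B_l=e_l-\sum_rH_{rl}e'_r .$$
Their entries lie in $\{0,\pm1\}$, and
$$B_l+\sum_rH_{rl}A_r=e_l-h\,e_{l+1}.\tag{5}$$

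Define a linear *weight* by
$$\omega(e_l)=h^{-l},\qquad\omega(e'_r)=\sum_lH_{rl}h^{-l-1}.$$
It vanishes on the relations and has absolute value at most 1 on each basis vector. Modulo the relations, every basis vector is a multiple of $e_0$. The relations therefore span the kernel of $\omega$.

Each coordinate $t$ of $\mathbb R^n$ gives a pair of groups $G_t^+,G_t^-$. A type with *signature* $\phi\in\{0,\pm1\}^n$ belongs to $G_t^+$ where $\phi_t=1$ and to $G_t^-$ where $\phi_t=-1$. There are $h$ further groups $Z_1,\dots,Z_h$, making $5h+2$ in all. A type belongs to $Z_p$ only when stated. Both constructions use these types:

- a *bottleneck* with signature $-e_0$ and mass 1;
- a *relation filler* for each signature $\pm A_r$ and $\pm B_l$;
- a *pair filler* for each $t$, belonging to both $G_t^+$ and $G_t^-$ and nothing else, with signature taken to be zero;
- a *plain filler* in no group.

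The total blocked weight is determined by the group totals:
$$\Psi(x):=\sum_i\omega(\phi_i)x_i=\sum_t\omega_t\,\big(x(G_t^+)-x(G_t^-)\big),\tag{6}$$
where $\omega_t$ is the weight of basis vector $t$. Fillers contribute nothing to $\Psi$.

### B.2 Value and count units

**Proposition 2 (Quadratic price).** *There is a population with unit values and $5h+2$ observed groups whose price under $\varepsilon$-outcome parity is at least $h^2/24$ whenever $0\le\varepsilon\le(h^2)^{-h^2}$.*

*Proof.* Count and value units coincide. Put
$$Q=h^2,\qquad L=h/2,\qquad J=hL=Q/2.$$
Each filler has mass $\Omega=Q^{J+L+2}$.

For $1\le p\le h$ and $1\le l\le L$, rung $j=(p-1)L+l$ lies in $Z_p$ and has signature $e_{2l}$, mass $Q^l$, and total loss $2^j$. Each $Z_p$ also contains a *padding* type with signature zero and mass $d_p=Q^{J+1-(p-1)L}$. Only rungs carry loss. Let
$$t_j=Q^{j-J-1},\qquad\beta_j=t_j|c| .$$
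Then $t_jd_p=Q^l$ for $j=(p-1)L+l$, and $c(Z_p)\le2d_p$. We verify the conditions of Lemma 2 with $\lambda=2$.

(a) Start from the uniform policy $t_jc$, which has exact parity. Raise rung $j$ and the bottleneck to full blocking. Lower the padding of $Z_p$ by the mass added to the rung, which is possible because $t_jd_p=Q^l$.

The sum of blocked signatures has changed by $(1-t_j)(h^{2l}e_{2l}-e_0)$. Telescoping (5) expresses this change as a combination of relations with coefficients of size at most $h^{2l}\le Q^L$. Cancel it by adding relation fillers. The total mass added is at most $(2h+2)Q^L$.

The two groups of each pair have now gained equal mass. Remove that mass from their pair filler, and adjust the plain filler to restore the total mass. No filler changes by more than $(2h+2)^2Q^L\le Q^{L+2}$. Each began with blocked mass between $Q^{L+2}$ and $\Omega/Q$, so the result is a policy. It has the same mass and group totals as $t_jc$, and $p_j=1$.

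(b) A fair policy within $\beta_j$ has $x(Z_p)\le(1+\varepsilon)t_jc(Z_p)\le3t_jd_p$. For rung $i=(p-1)L+l$, this gives $p_i\le3t_j/t_i=3Q^{j-i}$.

(c) With $p_0$ the bottleneck's block probability, $\Psi(x)=\sum_{j\ge1}p_j-p_0$ and $\Psi(c)=J-1$. Parity gives $|x(G)-D(x)c(G)|\le\varepsilon|c|$ for every group. By (6), a fair policy within $\beta_J$ satisfies
$$\sum_{j\ge1}p_j\le1+t_JJ+2n\varepsilon|c| .$$
Here $t_JJ=1/2$. Also $|c|\le(6h+3)\Omega$, so $2n|c|\le Q^3\Omega\le Q^{2J}=Q^Q$. We may take $S=3$.

Lemma 2 bounds the reciprocal of the price by $6/J+12/Q=24/h^2$. ∎

Exact parity here uses $10h+4$ share constraints, which gives $\Omega(k^2)$ in Theorem 1. For Theorem 2(c), take the largest $h$ with $5h+2\le k$ and $h^2\le\ell(1/\varepsilon)$. When no $h\ge4$ is available, the claimed bounds follow because every price is at least 1.

### B.3 Loss unit

**Proposition 3 (An extra logarithm).** *There is a population with $5h+2$ observed groups whose price under exact outcome parity in the loss unit is at least $h^2(\log_2h)/32$.*

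*Proof.* We first find more exchange rates. Take $0\le l<h$ and a set of $m\ge1$ bit positions at which $l$ is zero. Let $\phi=\sum_rH_{rl}e'_r$, summed over the $r$ that vanish at those positions. Orthogonality of characters gives
$$\omega(\phi)=2^{-m}\sum_{l'}h^{-l'},$$
summed over the $l'$ that agree with $l$ at all other positions. The smallest such $l'$ is $l$, so
$$2^{-m}h^{-l}\le\omega(\phi)<2^{1-m}h^{-l}.$$

There are $(h/2)\log_2h$ possible pairs $(l,m)$, and they give distinct dyadic intervals. Choose one signature for each pair, sort by weight, and keep every second one. This gives $L=(h/4)\log_2h$ signatures $\phi_1,\dots,\phi_L$ with weights $w_l\in(0,1)$ satisfying $w_{l+1}\le w_l/2$. Put $\phi_{L+1}=0$.

**Population.** Let $\theta=1/(4n)$ and $\alpha_p=\eta^p$, where $0<\eta\le\min\{\theta,w_L/2\}$ will be taken small in terms of $h$. There are $J=hL$ stages. For stage $j=(p-1)L+l$ with $1\le l\le L$, put
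$$\kappa_j=\alpha_pw_l,\qquad t_j=\frac1{2\kappa_j}.$$
Then $\kappa_{j+1}\le\kappa_j/2$.

For $1\le p\le h$ and $1\le l\le L+1$, create a type $(p,l)$ in $Z_p$ with signature $\phi_l$. These types and the fillers have mass $t_J$ each.

Let $Y=2Jt_J$. A type *opens at stage $j$* if its value per unit of loss is $Y^j$. The bottleneck, the fillers, and all types $(p,1)$ open at stage 1. For $l\ge2$, type $(p,l)$ opens at stage $(p-1)L+l$. Set $\beta_j=t_jY^j$. Within this budget, types that open after stage $j$ receive total blocked mass at most $t_j/Y\le1/(2J)$.

Finally, add types that open at stage $J+1$ and lie in one group or none. Choose their masses so that each $G_t^\pm$ holds a fraction $\theta$ of the population's mass and each $Z_p$ holds a fraction $\alpha_p$. This is possible because these fractions sum to less than 1. Exact parity now reads
$$x(G_t^\pm)=\theta|x|,\qquad x(Z_p)=\alpha_p|x| .\tag{7}$$

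**The frontier.** Fix $j=(p-1)L+l$. For each $p'$, block mass $\alpha_{p'}t_j$ of one type in $Z_{p'}$. Use $(p',L+1)$ if $p'<p$, use $(p,l)$ if $p'=p$, and use $(p',1)$ if $p'>p$. All these types are open at stage $j$. Their total weight is at most
$$(\alpha_pw_l+2\eta^{p+1})t_j\le2\kappa_jt_j=1 .$$
Block exactly that much of the bottleneck. The blocked signatures now sum to a vector of weight zero, which relation fillers can cancel.

The mass blocked so far is at most $K_h\eta t_j$, for a constant $K_h$ depending only on $h$. Take $\eta\le\theta/K_h$. Pair fillers then raise every $G_t^\pm$ to $\theta t_j$, and the plain filler raises the total mass to $t_j$. The result satisfies (7) within budget $\beta_j$. Thus $F(\beta_j)\ge t_j$.

**Any ranking.** Suppose a fair ranking captures at least $\rho F(\beta)$ at every budget. Put $T_j=|X(\beta_j)|\ge\rho t_j$, with $T_0=0$ and $X(\beta_0)=0$. The increment $y=X(\beta_j)-X(\beta_{j-1})$ is nonnegative and satisfies (7). By (6), $\Psi(y)=0$.

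At stage $j=(p-1)L+l$, every open type in $Z_p$ has weight at least $w_l$. Every other open type, except the bottleneck, has nonnegative weight. Types that are not yet open have weight at least $-1$ and mass at most $1/(2J)$ in $y$. The increment therefore uses bottleneck mass at least
$$w_l\Big(\alpha_p|y|-\frac1{2J}\Big)-\frac1{2J}\ \ge\ \kappa_j(T_j-T_{j-1})-\frac1J .$$

The bottleneck has mass 1. Summing over the stages, with $\kappa_{J+1}=0$, gives
$$2\ \ge\ \sum_{j=1}^J\kappa_j(T_j-T_{j-1})=\sum_{j=1}^J(\kappa_j-\kappa_{j+1})T_j\ \ge\ \frac{J\rho}{4}.$$
The price is at least $J/8=h^2(\log_2h)/32$. ∎

This gives the lower bound $\Omega(k^2\log k)$ and completes the proof of Theorem 1.
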